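\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bary}{bar}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}

\title{An Asymptotically Sharp Tverberg Theorem for Riemannian Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rusciano proved that $\frac{1}{n+1}$-centerpoints exist on Hadamard $n$-manifolds, for halfspaces defined by the exponential map. We ask how far this can be strengthened towards Tverberg's theorem. Any $r(n+1)$ points split into $r$ parts that surround a common point $x$, meaning that no open halfspace based at $x$ contains a part. Our main result is that, for fixed $r$ not a prime power and $n\to\infty$, this is asymptotically optimal: arbitrarily small perturbations of hyperbolic space require $(r-o(1))n$ points, where hyperbolic space itself requires $(r-1)(n+1)+1$. For the same $r$, the Euclidean count also fails in $SL_d/SO_d$, by a margin that tends to infinity with $d$.
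\end{abstract}

\section{Overview}
\subsection{Introduction}
A subgradient of a convex function on a Hadamard manifold confines the minimizer to the exponential image of a tangent halfspace. These Riemannian halfspaces need not be convex. Nevertheless, Rusciano \cite{R} showed that every absolutely continuous probability measure in dimension $n$ has a point at which they all carry mass at least $\frac1{n+1}$. He deduced a bound on the oracle complexity of convex optimization, a subject pursued further in \cite{CB,C}.

The constant $\frac1{n+1}$ is optimal, but in $\R^n$ the conclusion has a stronger form. For a finite set, the depth of a point can be certified by disjoint subsets that surround it.

\begin{theorem}[Tverberg \cite{T}]\label{thm:classic}
Any $(r-1)(n+1)+1$ points of $\R^n$ can be divided into $r$ parts whose convex hulls share a point $x$. Equivalently, no open halfspace with $x$ on its boundary contains a part.
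\end{theorem}

The second formulation makes sense for the halfspaces of \cite{R}. Let $T(M,r)$ be the number of points needed to guarantee such a partition on a Hadamard manifold $M$; precise definitions are in Section \ref{sec:defs}. We first show that a centerpoint of $r(n+1)$ points can always be certified in this way.

\begin{theorem}\label{thm:upper}
For every Hadamard manifold $M$ of dimension $n$ and every $r\geq2$,
\[
(r-1)(n+1)+1\;\leq\; T(M,r)\;\leq\; r(n+1).
\]
The first inequality is an equality if $r$ is a prime power.
\end{theorem}

The prime power case is an immediate consequence of the topological Tverberg theorem. There are two reasons to expect equality for the other $r$ as well. It holds in hyperbolic space $\Hy^n$, by Theorem \ref{thm:classic} in the Klein model. Moreover, on every Hadamard manifold, $(r-1)(n+1)+1$ points do admit a point of the depth that a partition would certify. Our main result says that, in high dimension, almost all of the $n$ extra points in Theorem \ref{thm:upper} are needed.

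\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Suppose $r\geq2$ is not a prime power and $n$ is sufficiently large in terms of $r$. For every $\epsilon>0$, the metric of $\Hy^n$ can be changed on a compact set so that the resulting manifold $M$ has sectional curvatures in $[-1-\epsilon,-1+\epsilon]$, is Hadamard, and satisfies
\[
T(M,r)>r\left(n-\frac{Cn}{\log\log n}\right).
\]
\end{theorem}

The two theorems determine the growth rate for every number of parts:
\[
\lim_{n\to\infty}\ \frac1n\max_{\dim M=n}T(M,r)=
\begin{cases}
r-1&\text{if $r$ is a prime power,}\\
r&\text{otherwise.}
\end{cases}
\]

The metrics in Theorem \ref{thm:lower} are built for the purpose. With a smaller margin, the same failure occurs in the spaces that \cite{R} singles out for optimization.

\begin{theorem}\label{thm:symmetric}
Suppose $r\geq2$ is not a prime power, and let $M_d$ be either $(\Hy^2)^d$ or $SL_d/SO_d$. Then $T(M_d,r)-(r-1)(\dim M_d+1)\to\infty$ as $d\to\infty$.
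\end{theorem}

The closest earlier work concerns arbitrary continuous maps from a simplex to $\R^n$, and asks for $r$ disjoint faces whose images meet. Our problem is the special case of the Riemannian barycenter map. For continuous maps, Tverberg's count fails in high dimension when $r$ is not a prime power \cite{F,BFZ}, by a combination of ideas from \cite{Oz,Gr,MW}. Blagojevi\'c, Frick and Ziegler conjectured that exactly $r(n+1)$ vertices are then needed for $n>r$ \cite[Conjecture 5.5]{BFZ}. Theorems \ref{thm:upper} and \ref{thm:lower} prove the asymptotic form of this prediction for barycenter maps.

The largest published counterexamples we know of are those of Avvakumov, Karasev and Skopenkov \cite{AKS}, with $(r-1+\frac1{r+1})n+O(r)$ vertices. Ours have more vertices, although the maps are much more constrained: every fiber of a barycenter map is a linear section of the simplex. An equivariant map from \cite{AKS} is an essential input. On the positive side, Frick and Sober\'on \cite{FS} stated the bound $r(n+1)$ for all continuous maps, with short proofs when $r+1$ is a prime power or $2r+1$ is prime. Their general statement would contain our upper bound. Our understanding is that a gap was found in its proof, and we do not use it.

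\subsection{Definitions and Notation}\label{sec:defs}
Throughout, $M$ is a Hadamard manifold and $\log_x=\exp_x^{-1}$. We write $[r]=\{1,\dots,r\}$, $e_i$ for standard basis vectors, and $\one$ for the all-ones vector. Background facts are collected in Appendix \ref{app}. Following \cite{R}, the open halfspaces based at $x$ are the sets
\[
H_x(v)=\{p\in M\mid\langle\log_xp,v\rangle_x<0\},\qquad v\in T_xM.
\]
A \textbf{configuration} is a finite indexed family $(p_u)$ of points, not necessarily distinct.

\begin{definition}
An \textbf{$r$-partition at $x$} is a division of a configuration into $r$ parts, none of which lies in an open halfspace based at $x$. The \textbf{Tverberg number} $T(M,r)$ is the least $N$ such that every configuration of $N$ points has an $r$-partition at some point.
\end{definition}

\begin{definition}
For a probability vector $\lambda$ on a configuration, the \textbf{barycenter} $\bary(\lambda)$ is the unique $x\in M$ with $\sum_u\lambda_u\log_xp_u=0$.
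\end{definition}

We will pass freely between the two notions by the following observation.

\begin{lemma}\label{lem:bary}
A configuration has an $r$-partition at $x$ if and only if there are probability vectors $\lambda^1,\dots,\lambda^r$ with pairwise disjoint supports and common barycenter $x$.
\end{lemma}

\begin{proof}
A finite subset of $T_xM$ lies in no open linear halfspace exactly when its convex hull contains $0$. Points in none of the supports can be added to any part.
\end{proof}

By compactness, having no $r$-partition is an open condition. Repeated points in our examples can therefore be made distinct.

Given an $r$-partition of $N$ points at $x$, each $H_x(v)$ misses at least $r$ of them. Thus $x$ is an $\frac rN$-centerpoint of the empirical measure, in the sense of \cite{R}. In particular, take any $N\geq 2$ points, repeat each $n+1$ times, and apply Theorem \ref{thm:upper} with $N$ parts. We obtain a point whose open halfspaces each miss at least $\lceil N/(n+1)\rceil$ of the original points. This number is $r$ when $N=(r-1)(n+1)+1$, which is the depth claim made in the introduction.

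The next proposition says that each additional dimension costs at least $r-1$ points, provided the configuration is small.

\begin{proposition}\label{prop:extend}
Let $M'\subset M$ be a complete, connected, totally geodesic submanifold of codimension $c\geq1$, and let $o\in M'$. There is a ball $B$ around $o$ such that every configuration in $M'\cap B$ with no $r$-partition in $M'$ can be enlarged by $(r-1)c$ points to one with no $r$-partition in $M$.
\end{proposition}

\begin{proof}
Take normal coordinates at $o$ in which $M'=\{w=0\}$, where $w$ has values in $\R^c$. In this proof $|\cdot|$ is the $\ell_1$ norm. The smooth function $W(z,p)=dw(\log_zp)$ vanishes when $z,p\in M'$, and its differential at $(o,o)$ is that of $w(p)-w(z)$. So on a small enough ball $B$,
\[
|W(z,p)-w(p)+w(z)|\leq\tfrac1{8c}\,\bigl(|w(p)|+|w(z)|\bigr).
\]
For each $i\in[c]$, add $r-1$ copies of a point of $B$ at which $w$ is a positive multiple of $e_i$.

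Suppose $\lambda^1,\dots,\lambda^r$ have disjoint supports and common barycenter $z$, necessarily in $B$. Put $\mu^j=\sum_u\lambda^j_uw(p_u)$. All $w(p_u)$ have non-negative entries, so averaging the inequality gives $|\mu^j-w(z)|\leq\frac1{8c}(|\mu^j|+|w(z)|)$. Hence
\[
|\mu^j-w(z)|\leq\tfrac1{2c}|w(z)|.
\]
For each $i$, some part uses no copy of the $i$th new point, so $|w_i(z)|\leq\frac1{2c}|w(z)|$. Summing over $i$ shows $w(z)=0$, and then every $\mu^j=0$. The new points thus have weight zero, and the original configuration has an $r$-partition in $M'$, a contradiction.
\end{proof}

\subsection{Overview and Conclusion}
The proofs are arranged as follows:
\begin{itemize}
\item Section \ref{sec:upper} proves Theorem \ref{thm:upper}, by choosing Euclidean partitions continuously in the tangent spaces.
\item Section \ref{sec:lower} constructs the examples of Theorem \ref{thm:lower}.
\item Section \ref{sec:symmetric} transfers the construction to symmetric spaces.
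\item Appendix \ref{app} states the results we quote.
\end{itemize}

Our lower bounds concern partitions defined by halfspaces. One could instead ask only that the geodesic convex hulls of the parts meet. Barycenters lie in the hull, so the upper bound of Theorem \ref{thm:upper} applies to that problem too. However, hulls can be larger than sets of barycenters (see \cite{GLLN}), and we claim no lower bound for them. We also do not know whether the error in Theorem \ref{thm:lower} can be bounded independently of $n$, or whether symmetric spaces attain the rate $r$.

\section{Existence of Partitions}\label{sec:upper}
Every tangent space contains a Euclidean configuration $(\log_xp_u)$, to which Theorem \ref{thm:classic} applies. We need an $x$ for which the resulting common point is the origin. The $n$ spare points make the set of approximate solutions connected enough to choose one continuously in $x$, after which Brouwer's theorem applies, as it does in \cite{R}.

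The required connectivity is a version of the colorful Carath\'eodory theorem. Results of this kind are due to Wdowinski \cite{W}. We prove the form we need by following B\'ar\'any's nearest point argument \cite{Ba}.

\begin{lemma}\label{lem:connected}
Let $K$ be the join of $N\geq D+2$ non-empty finite sets, called classes. Let $L:K\to\R^D$ be affine on faces, with the images of any $D+1$ vertices affinely independent. Suppose the convex hull of the image of each class contains a point of norm less than $\eta$. Then $K_\eta=\{\lambda\in K\mid |L\lambda|<\eta\}$ is $(N-D-2)$-connected, and in particular non-empty.
\end{lemma}

\begin{proof}
The faces missing $K_\eta$ form a subcomplex $Q$. Put $O_0=K\setminus Q$. Form a derived subdivision of $K$ in which the new vertex of each face outside $Q$ is chosen in $K_\eta$. These vertices span a subcomplex $P$, which lies in $K_\eta$ by convexity. The usual deformation retraction of $O_0$ onto $P$ moves points along segments within faces, so it preserves $K_\eta$. Hence $K_\eta\simeq O_0$.

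For a face $\sigma$, let $v(\sigma)$ be the point of $L\sigma$ nearest to the origin. List the distinct values on faces of $Q$ as $v_1,v_2,\dots$, in order of non-decreasing norm. Obtain $O_i$ from $O_{i-1}$ by adding the open faces with $v(\sigma)=v_i$. The last of these sets is $K$.

Fix $v=v_i$, so $|v|\geq\eta$. The hyperplane $\langle\cdot,v\rangle=|v|^2$ contains the images of at most $D$ vertices, and they are affinely independent. Therefore $v$ is a convex combination of them in a unique way. The support $\tau$ of this combination lies in every face with $v(\sigma)=v$.

Call a vertex $a$ low if $\langle La,v\rangle<|v|^2$. A face $\sigma\supseteq\tau$ has $v(\sigma)=v$ if it has no low vertex, and $|v(\sigma)|<|v|$ otherwise. So $O_i$ is the union of $O_{i-1}$ and the open star of $\tau$, and these two open sets meet in the open faces containing $\tau$ and a low vertex. This intersection is homotopy equivalent to the join of the sets of low vertices in the classes that $\tau$ misses. There are at least $N-D$ such classes, and each has a low vertex by hypothesis. The intersection is thus $(N-D-2)$-connected.

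As the star is contractible, each pair $(O_i,O_{i-1})$ is $(N-D-1)$-connected, and so is $(K,O_0)$. The lemma follows because $K$ is $(N-2)$-connected.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:upper}]
The first inequality is Proposition \ref{prop:extend} applied to $r-1$ copies of $o$ in $M'=\{o\}$. For prime powers, equality follows by applying Theorem \ref{thm:toptv} to the map $\bary$, with values in $M\cong\R^n$.

Now take $N=r(n+1)$ points inside a closed ball $B\subset M$, and identify the tangent spaces with $\R^n$ by a smooth frame. Let $K$ be the join of $N$ copies of $[r]$. Its points are the probability vectors $(\lambda_{uj})$ on $[N]\times[r]$ having at most one non-zero entry for each $u$. Following Sarkaria \cite{S,BO}, define
\[
L_x\lambda=\sum_{u,j}\lambda_{uj}\,(\log_xp_u,1)\otimes(e_j-\one/r).
\]
This map takes values in a space of dimension $D=(r-1)(n+1)$, and the image of each class has mean zero. Note that $N-D-2=n-1$.

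Fix $\epsilon>0$. Triangulate $B$ so finely that each simplex $\sigma$ admits a map $L_\sigma$, in the general position required by Lemma \ref{lem:connected}, with $|L_\sigma-L_x|<\epsilon$ on $K$ for all $x\in\sigma$. We construct a continuous $\lambda:B\to K$ satisfying
\[
|L_x\lambda(x)|<(2i+2)\epsilon\quad\text{on the $i$-skeleton.}
\]
Inductively, the boundary of an $i$-simplex $\sigma$ is mapped into $\{|L_\sigma|<(2i+1)\epsilon\}$. This set is $(n-1)$-connected and $i\leq n$, so the map extends over $\sigma$ within it. The extension satisfies the required bound.

The map sending $x$ to the barycenter with weights $\sum_j\lambda_{uj}(x)$ takes $B$ continuously to itself, and so has a fixed point. Letting $\epsilon\to0$ along a subsequence, we obtain $x\in B$ and $\lambda\in K$ with
\[
L_x\lambda=0,\qquad\sum_{u,j}\lambda_{uj}\log_xp_u=0.
\]
By the first equation, the $r$ vectors $\sum_u\lambda_{uj}(\log_xp_u,1)$ coincide. By the second, their sum is $(0,1)$. Hence the probability vectors $(r\lambda_{uj})_u$ have disjoint supports and common barycenter $x$.
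\end{proof}

\section{Lower Bound on Needed Points}\label{sec:lower}
From here on $r$ is not a prime power, so $r\geq6$. We will place $r$ points above each vertex of a simplex, an arrangement also used in the prismatic maps of \cite{MW}. This Euclidean configuration has many $r$-partitions. We destroy them all using few additional coordinates, which are linear in the weights but depend on the point from which the configuration is viewed. Curvature then supplies that dependence.

The assumption on $r$ enters through a lemma about covering spaces.

\begin{lemma}\label{lem:cover}
Consider a covering with $\ell\geq1$ sheets of a compact polyhedron $Z$. Call a connected polyhedron $S\subset Z$ \textbf{good} if no connected component of its preimage has degree over $S$ divisible by $r$. Then $Z$ is a union of at most $(2\ell)^\ell$ compact polyhedra, all of whose connected components are good.
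\end{lemma}

\begin{proof}
We show by induction on $j$ that $Z$ is a union of at most $(2\ell)^j$ compact polyhedra, each component of which is either good or has a preimage with more than $j$ components. This is trivial for $j=0$, and for $j=\ell$ it is the lemma.

Let $S$ be a component of one of these polyhedra that is not good. Choose a component $\tilde S$ of its preimage whose degree $q$ is divisible by $r$. Then $q$ is not a prime power. The orderings of the fibers of $\tilde S\to S$ form a finite complex with a free simplicial action of the symmetric group $\Sigma_q$, to which we apply Theorem \ref{thm:aks}. By equivariance, the vector assigned to a point of a fiber does not depend on the ordering. We obtain a continuous map $(f_1,f_2):\tilde S\to\R^2$ that is constant on no fiber.

For $c\in\{1,2\}$ and $1\leq i<q$, let $U_{c,i}\subset S$ be the open set where the $i$th and $(i+1)$th smallest values of $f_c$ on the fiber, counted with multiplicity, differ. These sets cover $S$. Over $U_{c,i}$, the covering $\tilde S$ splits into coverings of degrees $i$ and $q-i$. A fine subdivision gives compact polyhedra $S_{c,i}\subset U_{c,i}$ that still cover $S$. Each component of each $S_{c,i}$ has more components above it than $S$ had.

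Distinct components $S$ of one polyhedron are disjoint. So we may collect their pieces according to the label $(c,i)$, giving the good components any one label. This replaces each polyhedron with at most $2\ell$ new ones and completes the induction.
\end{proof}

Let $I=[k]\times[r]$, and view elements of $\R^I$ as matrices with $k$ rows. Let $\Delta$ be the simplex of probability vectors $t\in\R^k$. A \textbf{transversal over $t$} is a matrix $y$ whose $s$th row is $t_se_{i(s)}$, for some choice of $i(s)\in[r]$ for each $s$. Write $\bar y(t)$ for the matrix whose $s$th row is $t_s\one/r$. The following proposition is the core of the construction.

\begin{proposition}\label{prop:key}
For large $k$ there are an integer $m=O(k/\log\log k)$ and linear maps $A(t):\R^I\to\R^m$, continuous in $t\in\Delta$, such that
\[
A(t)\bigl(y-\bar y(t)\bigr)\neq0\quad\text{for every $t$ and every transversal $y$ over $t$.}
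\]
The implied constant is absolute.
\end{proposition}

We first describe the plan. A generic constant map with $k/h$ coordinates leaves at most $2^h$ offending transversals over each $t$. These form covering spaces over a bounded number of strata. On a good piece of a stratum, the mean of a monodromy orbit cannot be $\bar y(t)$, because the size of the orbit is not divisible by $r$. So a single invariant functional removes all offenders over that piece. The number of functionals used depends only on $h$.

\begin{proof}
Fix an integer $h\geq1$ and put $m_0=\lceil k/h\rceil$. Let $G:\R^I\to\R^{m_0}$ have matrix entries that are algebraically independent over $\Q$. Let $Y(t)$ be the set of transversals $y$ over $t$ with $G(y-\bar y(t))=0$.

\emph{Step 1: the sets $Y(t)$ are small.} Write $t\cdot v$ for the matrix $v$ with row $s$ multiplied by $t_s$. Suppose $v_1,\dots,v_j\in\Q^I$ are linearly independent, are supported on a set of rows $R\subset\supp t$, and satisfy $G(t\cdot v_i)=0$. Then each row of $G$ satisfies $j$ independent linear equations over the field $\Q(t_s:s\in R)$. Comparing transcendence degrees over $\Q$ gives $m_0rk\leq |R|+m_0(rk-j)$, that is,
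\begin{equation}\label{eq:generic}
jm_0\leq|R|.
\end{equation}

Define the pattern of a transversal $y$ over $t$ to be the rational matrix $v$ with $y-\bar y(t)=t\cdot v$ whose rows outside $\supp t$ vanish. Let $V(t)$ be the rational span of the patterns of $Y(t)$. By \eqref{eq:generic}, $\dim V(t)\leq h$, and every non-zero element of $V(t)$ has at least $m_0$ non-zero rows. An element of $V(t)$ is determined by a suitable fixed set of at most $h$ entries. Each entry of a pattern over $t$ has at most two possible values, so $|Y(t)|\leq2^h$.

\emph{Step 2: stratification.} Define the level of $t$ to be the pair
\[
\left(\left\lfloor\frac{k-|\supp t|}{m_0}\right\rfloor,\ |Y(t)|\right),
\]
ordered lexicographically. At most $h2^h$ levels have $Y(t)\neq\emptyset$.

Let $t'$ be close to $t$, so that $\supp t'\supseteq\supp t$. For a transversal $y'$ over $t'$, let $\rho(y')$ be the transversal over $t$ making the same choices in the rows of $\supp t$. There are finitely many possible choices, and each imposes a closed condition on $t$. So $\rho$ maps $Y(t')$ into $Y(t)$ once $t'$ is close enough. On patterns, $\rho$ erases the rows outside $\supp t$.

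The first entry of the level at $t'$ is at most that at $t$. If they agree, fewer than $m_0$ rows of $\supp t'$ are erased. Erasing is then injective on $V(t')$, and $|Y(t')|\leq|Y(t)|$. If the second entries agree as well, $\rho$ is a bijection and induces an isomorphism $V(t')\to V(t)$. In that case it preserves all real linear relations among the patterns, or equivalently among the vectors $y-\bar y$.

In particular the level is upper semicontinuous. It is determined by which of finitely many linear functions of $t$ vanish, so the set where it is at least a given value is a compact polyhedron.

Now let $Z$ be a compact polyhedron on which the level is constant and $Y(t)\neq\emptyset$. Then $\{(t,y)\mid t\in Z,\ y\in Y(t)\}$ is a covering of $Z$. Indeed, over a small compact neighborhood $U$ of $t$ in $Z$, the map $(t',y')\mapsto(t',\rho(y'))$ is a continuous bijection from a compact space onto $U\times Y(t)$. Moreover, the linear relations among the vectors $y-\bar y$ are constant along lifts of paths.

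\emph{Step 3: one functional for each good piece.} Let $S\subset Z$ be good for this covering, and fix $t\in S$. The monodromy group $\Gamma$ permutes $Y(t)$ and preserves linear relations. It therefore acts linearly on
\[
W(t)=\operatorname{span}_\R\{y-\bar y(t)\mid y\in Y(t)\}.
\]
For an orbit $O\subset Y(t)$, let $b_O$ be the mean of $y-\bar y(t)$ over $O$. The entries in row $s$ of $b_O$ have the form $t_s(j/|O|-1/r)$ with $j$ an integer. Since $r$ does not divide $|O|$, we have $b_O\neq0$.

Choose a linear functional $\xi$ on $W(t)$ that vanishes on none of the $b_O$. Its average over $\Gamma$ takes the value $\xi(b_O)$ at $y-\bar y(t)$ for every $y\in O$. Give the component of the covering over $S$ that corresponds to $O$ this constant value. The resulting nowhere zero function $\phi$ respects the linear relations in the fiber over $t$, and hence in every fiber. So for each $t'\in S$ there is a unique $a(t')\in W(t')$ with
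\[
\langle a(t'),y-\bar y(t')\rangle=\phi(t',y)\neq0\quad\text{for all }y\in Y(t').
\]
It is continuous in $t'$, because locally a fixed set of sheets provides a basis of $W(t')$.

Do this on every component of every polyhedron given by Lemma \ref{lem:cover}, and extend to $\Delta$ by Tietze's theorem. We get at most $2^{(h+1)2^h}$ continuous families of functionals such that, for each $t\in Z$ and $y\in Y(t)$, one of them is non-zero on $y-\bar y(t)$.

\emph{Step 4: removing the levels in turn.} Begin with $A=G$. At any stage, let $F\subset\Delta$ be the compact set where the conclusion fails. A transversal responsible for a failure lies in $Y(t)$. If $F\neq\emptyset$, consider the highest level occurring in $F$. The points of $F$ at that level form a compact set, disjoint from the closed set of points of higher level. Finely subdivide the polyhedron of points of at least that level. The closed simplices meeting $F$ then form a polyhedron $Z$ of constant level.

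Append the functionals of Step 3 for this $Z$ to $A$. The set $F$ shrinks, and its highest level drops. After at most $h2^h$ rounds $F$ is empty, and
\[
m\leq\lceil k/h\rceil+h2^h\,2^{(h+1)2^h}.
\]
For $h=\lfloor\frac12\log_2\log_2k\rfloor$ the second term is $k^{o(1)}$, which proves the proposition.
\end{proof}

We next restate this in terms of a Euclidean configuration. Assume $k\geq r$. Let $E\subset\R^k\times\R^r$ consist of the pairs of vectors that each have coordinate sum zero, so $\dim E=k+r-2$. Put
\[
p_{(s,i)}=(e_s-\one/k,\ e_i-\one/r),\qquad
X=\{(t-\one/k,\ 0)\mid t\in\Delta,\ \max_st_s\leq1/r\}.
\]
The $rk$ points $p_u$, $u\in I$, all have the same norm. A \textbf{flat solution at $x$} is a tuple $\lambda^1,\dots,\lambda^r$ of probability vectors on $I$ with disjoint supports and $\sum_u\lambda^j_up_u=x$ for every $j$.

\begin{lemma}\label{lem:flat}
With $m$ as in Proposition \ref{prop:key}, the following hold.
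\begin{enumerate}
\item[(i)] Flat solutions occur only at points $x\in X$.
\item[(ii)] There are polynomial maps $a_u:E\to\R^m$ such that, for every flat solution at $x$, the $r$ vectors $\sum_u\lambda^j_ua_u(x)$ are not all equal. This property persists under sufficiently small uniform perturbations of the $a_u$ on $X$.
\item[(iii)] For $x\in X$, the tensors $(p_u-x)\otimes(p_u-x)$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices in a flat solution have the same row sums $t$ and the same column sums. If $t_s>0$, each of the $r$ disjoint supports meets row $s$, and so meets it exactly once. Thus the $\lambda^j$ are transversals over $t$ with mean $\bar y(t)$. Their column sums are those of the mean, namely $1/r$. Each $t_s$ is an entry of $\lambda^1$, so $t_s\leq1/r$. This proves (i).

For (ii), first set $a_u(t-\one/k,0)=A(t)e_u$ on $X$. If the vectors $A(t)\lambda^j$ were equal, they would equal their mean $A(t)\bar y(t)$, contrary to Proposition \ref{prop:key}. Flat solutions form a compact set, so the property is stable, and we may approximate by polynomials.

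For (iii), note that $p_{(s,i)}-x=(e_s-t,\ e_i-\one/r)$. Suppose a combination of the tensors with coefficients $c_{si}$ vanishes. Let $\alpha_s$ and $\beta_i$ be the row and column sums of $(c_{si})$. The trace of the $r\times r$ block shows that the sum of all coefficients is zero. The diagonal entries of the two diagonal blocks are then $\beta_i(1-2/r)$ and $\alpha_s(1-2t_s)$, so $\beta=0$ and $\alpha=0$. The $(s,i)$ entry of the off-diagonal block now equals $c_{si}$, which must vanish.
\end{proof}

It remains to produce the metric. We prescribe the distance functions from the $p_u$, and use (iii) to solve for a metric that has them.

\begin{proof}[Proof for Theorem \ref{thm:lower}]
For a suitable absolute $C$ and large $n$, we can choose $k\geq n-Cn/\log\log n$ with $k+r-2+m\leq n$. Pad the $a_u$ with zero coordinates so that equality holds. Write points of $\R^n=E\times\R^m$ as $z=(z',w)$, and regard $E$ as the subspace $w=0$. We use the hyperboloid model, in which the hyperbolic metric $g_0$ on $\R^n$ satisfies
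\[
c_u(z):=\cosh\dist(z,p_u)=\kappa\sqrt{1+|z|^2}-\langle z,p_u\rangle,\qquad\kappa=\sqrt{1+|p_u|^2}.
\]
With $\nabla$ denoting the Euclidean gradient,
\[
\nabla c_u(z)=\Psi(z)-p_u,\qquad\Psi(z)=\frac{\kappa z}{\sqrt{1+|z|^2}}.
\]
Here $\Psi$ is a diffeomorphism onto the open ball of radius $\kappa$, and $\Psi^{-1}(X)$ is a compact subset of $E$. By Lemma \ref{lem:flat}(iii), the tensors $dc_u\otimes dc_u$ are independent on a compact neighborhood $U$ of $\Psi^{-1}(X)$ in $\R^n$. In particular $U$ contains no $p_u$.

Take a smooth cutoff $\chi$, supported in the interior of $U$ and equal to $1$ near $\Psi^{-1}(X)$. Set
\[
f_u(z)=\chi(z)\,\bigl\langle w,a_u(\Psi(z',0))\bigr\rangle,\qquad c^\delta_u=c_u-\delta f_u .
\]
At each point of $U$, consider the following linear equations for a symmetric bilinear form $g^*$ on covectors:
\begin{equation}\label{eq:eikonal}
g^*(dc^\delta_u,dc^\delta_u)=(c^\delta_u)^2-1,\qquad u\in I.
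\end{equation}
For small $\delta$ they are independent. So the solution $g_\delta^*$ nearest to the dual metric $g_0^*$ in Frobenius norm depends smoothly on $(\delta,z)$. It equals $g_0^*$ when $\delta=0$, and also outside the support of $\chi$. Extend it by $g_0^*$ to $\R^n$. We obtain metrics $g_\delta$ that agree with $g_0$ outside $U$ and converge smoothly to it. For small $\delta$ they are complete and negatively curved, with curvatures within $\epsilon$ of $-1$.

For small $\delta$, the function $\operatorname{arcosh}c^\delta_u$ is proper, vanishes only at $p_u$, and is smooth elsewhere. By \eqref{eq:eikonal} its $g_\delta$-gradient has length one. It is therefore at most the $g_\delta$-distance to $p_u$. Its descending gradient lines reach $p_u$ at unit speed, so it equals that distance. Consequently the $g_\delta$-gradient of $c_u^\delta$ at $z$ is a positive multiple of $-\log_zp_u$.

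Suppose $(p_u)$ has an $r$-partition for $g_\delta$ along a sequence $\delta\downarrow0$. After reweighting, there are points $z$ and probability vectors $\lambda^j$ with disjoint supports such that $\sum_u\lambda_u^j\,dc^\delta_u(z)=0$. This reads
\begin{equation}\label{eq:critical}
\Psi(z)=\sum_u\lambda^j_u\bigl(p_u+\delta\nabla f_u(z)\bigr),\qquad j\in[r].
\end{equation}
The right side has norm at most $|p_u|+O(\delta)$, and $|p_u|<\kappa$. Hence $z$ stays bounded, and we may assume that $z$ and the $\lambda^j$ converge. In the limit we have a flat solution at $x=\Psi(z)\in X$.

On the other hand, the $w$-component of \eqref{eq:critical} shows that $\sum_u\lambda_u^j\nabla_wf_u(z)$ is independent of $j$ for each $\delta$ in the sequence. Its limit is $\sum_u\lambda^j_ua_u(x)$, which contradicts Lemma \ref{lem:flat}(ii). So for all small $\delta>0$ these $rk$ points have no $r$-partition.
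\end{proof}

\section{Application to Symmetric Spaces}\label{sec:symmetric}
When the metric is fixed, the maps $a_u$ must be assembled from functions that the geometry already provides. Use Fermi coordinates $(s,h)$ on $\Hy^2$, where $s$ is arclength along a geodesic axis and $h$ is signed distance from it. Put $J(s)=s/\sinh s$, with $J(0)=1$. By the law of sines, if $z=(s,0)$ and $p=(s',h)$, then the component of $\log_zp$ normal to the axis is
\begin{equation}\label{eq:normal}
J(\dist(z,p))\,\sinh h.
\end{equation}
Balancing two such components produces the ratios $\psi_c(s)=J(s)/J(c+s)$. One more lemma shows that these suffice. Its proof is the finite difference argument from the theory of neural network approximation \cite{LLPS}.

\begin{lemma}\label{lem:ridge}
Let $a:E\to\R^m$ be polynomial and $p\in E$. There is a number $\nu$ such that, for every $\eta>0$, the map $a$ is uniformly within $\eta$ on $X$ of a sum of $\nu$ terms
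\[
x\mapsto\psi_c(\langle\xi,p-x\rangle)\,\alpha,\qquad\alpha\in\R^m,\quad \xi\in E,\quad|\xi|<\eta,\quad|c|<\eta .
\]
\end{lemma}

\begin{proof}
We have $1/J(c)=\frac12\int_{-1}^1e^{c\zeta}d\zeta$. By the Leibniz rule,
\[
\psi_c^{(q)}(0)=\frac12\int_{-1}^1P_q(\zeta)e^{c\zeta}\,d\zeta
\]
for a monic polynomial $P_q$ that does not depend on $c$. If this vanished for all small $c$, then $P_q$ would be orthogonal to every polynomial. So there are arbitrarily small $c$ with $\psi^{(q)}_c(0)\neq0$. Uniformly for $s$ in a bounded set,
\[
\psi^{(q)}_c(0)\,s^q=\lim_{\theta\to0}\theta^{-q}\sum_{i=0}^q(-1)^{q-i}\binom qi\psi_c(i\theta s).
\]
Finally, $a$ is a finite sum of terms $\langle\xi,p-x\rangle^q\alpha$. Each is approximated by $q+1$ terms of the required form, whatever the value of $\eta$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:symmetric}]
Fix a large $k$. By Lemma \ref{lem:ridge}, there is a $\nu$ such that, for every small $\eta$, the property in Lemma \ref{lem:flat}(ii) holds for some maps of the form
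\[
\tilde a_u(x)=\sum_{i\in[\nu]:\ u_i=u}\psi_{c_i}(\langle\xi_i,p_u-x\rangle)\,\alpha_i,\qquad u_i\in I,\quad|\xi_i|,|c_i|<\eta.
\]
In $M'=E\times\R^m\times(\Hy^2)^\nu$, take the following points. Coordinates not mentioned are zero.
\begin{itemize}
\item For $u\in I$, a point $P_u$ with $E$-coordinate $p_u$. Its position in the $i$th plane is $(\langle\xi_i,p_u\rangle,-\delta^2)$ if $u=u_i$, and $(\langle\xi_i,p_u\rangle,0)$ otherwise.
\item For $i\in[\nu]$, $r-1$ copies of a point $Q_i$ with $\R^m$-coordinate $\alpha_i$ and position $(c_i+\langle\xi_i,p_{u_i}\rangle,\delta)$ in the $i$th plane.
\item For $i\in[\nu]$, $r-1$ copies of a point $R_i$ with position $(\eta,0)$ in the $i$th plane.
\end{itemize}

Suppose there are $r$-partitions along a sequence $\delta\downarrow0$. We may assume that the parts are fixed, and that the weights and common barycenters converge. Let part $j$ put weight $\lambda^j_u$ on $P_u$, and total weights $\mu_i^j$ and $\rho^j_i$ on the copies of $Q_i$ and $R_i$. Barycenters in a product are computed factor by factor. Let the common barycenter have $E$-coordinate $x$ and position $(s_i,h_i)$ in the $i$th plane.

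Some part contains no copy of $Q_i$. It projects into the convex half-plane $h\leq0$, so $h_i\leq0$. Some part omits $P_{u_i}$, so likewise $h_i\geq0$. Thus $h_i=0$. The normal components \eqref{eq:normal} must cancel within each part, which gives
\begin{equation}\label{eq:multiply}
\frac{\mu^j_i}{\delta}=\lambda^j_{u_i}\,\psi_{c_i}(\langle\xi_i,p_{u_i}\rangle-s_i)+o(1).
\end{equation}
In particular $\mu_i^j\to0$.

In the limit, all points lie in the flat where every $h$-coordinate vanishes. There the barycenter equations are linear:
\[
x=\sum_u\lambda^j_up_u,\qquad s_i=\langle\xi_i,x\rangle+\eta\rho^j_i.
\]
So $\rho^j_i$ does not depend on $j$. It is zero, because some part contains no copy of $R_i$. Hence the limiting $\lambda^j$ form a flat solution at $x$, and $s_i=\langle\xi_i,x\rangle$.

The $\R^m$-coordinate of the barycenter is $\sum_i\mu^j_i\alpha_i$ for every $j$. Dividing by $\delta$ and using \eqref{eq:multiply}, we find in the limit that $\sum_u\lambda_u^j\tilde a_u(x)$ is independent of $j$. This contradicts the choice of the $\tilde a_u$. Therefore, for small $\delta$, our $rk+2\nu(r-1)$ points have no $r$-partition.

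Dilating the Euclidean factors preserves this property, and $\nu$ does not depend on $\eta$. So such configurations exist in every neighborhood of the origin of the fixed manifold $M'$. For all large $d$, this manifold is a proper totally geodesic submanifold of $M_d$, up to a scaling of the metric (Appendix \ref{app}). Proposition \ref{prop:extend} now gives
\begin{align*}
T(M_d,r)&>rk+(r-1)\bigl(\dim M_d-(k+r-2)-m\bigr)\\
&=(r-1)(\dim M_d+1)+k-(r-1)(m+r-1).
\end{align*}
Since $m=o(k)$ and $k$ was arbitrarily large, the theorem follows.
\end{proof}

\appendix
\section{Riemannian and Topological Overview}\label{app}
A Hadamard manifold is a complete, simply connected Riemannian manifold whose sectional curvatures are non-positive. We used the following standard facts; see \cite{BH,K}.
\begin{itemize}
\item Each $\exp_x$ is a diffeomorphism, and $\log_xp$ is smooth in $(x,p)$. Closed balls are convex and homeomorphic to Euclidean balls.
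\item The function $\frac12\sum_u\lambda_u\dist(\cdot,p_u)^2$ is strongly convex, with gradient $-\sum_u\lambda_u\log_xp_u$ at $x$. Its minimizer $\bary(\lambda)$ is continuous in the weights and the points, and lies in every closed convex set containing the points of positive weight.
\item View $SL_d/SO_d$ as the positive-definite matrices of determinant one. Consider the block diagonal matrices with $2\times2$ blocks of determinant one, followed by an entry $1$ if $d$ is odd. Up to scaling, they form a totally geodesic copy of $(\Hy^2)^{\lfloor d/2\rfloor}$. Replacing factors by geodesics or points gives totally geodesic copies of $\R^b\times(\Hy^2)^\nu$ in any product of at least $b+\nu$ hyperbolic planes.
\end{itemize}

From elementary topology, we used that a join of $j$ non-empty finite sets is $(j-2)$-connected. We also used two deeper results. The first is due to B\'ar\'any, Shlosman and Sz\H{u}cs for primes, and to \"Ozaydin and Volovikov for prime powers.

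\begin{theorem}[\cite{BSS,Oz,V}]\label{thm:toptv}
If $r$ is a prime power, then for every continuous map from a simplex with $(r-1)(n+1)+1$ vertices to $\R^n$, there are $r$ pairwise disjoint faces whose images share a point.
\end{theorem}

In the second, it is essential for us that the dimension of the complex is unrestricted.

\begin{theorem}[Avvakumov, Karasev, Skopenkov \cite{AKS}]\label{thm:aks}
Suppose $q\geq2$ is not a prime power. Every finite simplicial complex with a free piecewise linear action of $\Sigma_q$ admits a continuous $\Sigma_q$-equivariant map to $(\R^2)^q\setminus\{(v,\dots,v)\mid v\in\R^2\}$, where $\Sigma_q$ permutes the factors.
\end{theorem}

\end{document}
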